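# THE FEATURE COMPLEXITY OF SEQUENTIAL BAYESIAN QUADRATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian quadrature with $m$ Laplacian features and $n$ evaluations costs $O(nm^2+m^3)$. For noiseless integrands in $H^s$ and a kernel at least as smooth, existing theory needs $m\asymp n$ to keep the full-kernel squared error $n^{-2s/d}$. That budget is known to be necessary for one acquisition rule and an adversarial density. We determine the exponent of the budget for a *given* measure and the best sequence of points. The answer is the same for every density on a cube that is bounded above and below. Over quasi-uniform sequences, the critical exponent is $0$ for $s\le d$ and $(2s-2d)/(2s-2d+1)$ for $s>d$. Over all sequences, the second value falls to $(2s-2d)/(2s-\max\{d,2d-3\})$. A sublinear budget therefore always suffices, while for $s>d$ even the uniform measure needs polynomially many features. We also find the optimal error exponent for every smaller polynomial budget. The lower bounds hold for every prior on the feature coefficients and every likelihood-based tuning.

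## 1 INTRODUCTION

Bayesian quadrature (BQ) estimates $I(f)=\int f\,dP$ by integrating a Gaussian process posterior (O'Hagan, 1991). In sequential use, evaluations arrive one at a time, and the estimate should be accurate whenever the user stops. For full Sobolev kernels, optimal rates are known on quasi-uniform points (Kanagawa et al., 2020) and, recently, for greedy variance reduction under doubling measures (arXiv:2612.30488). A direct computation of the posterior has cubic cost.

Hilbert space Gaussian processes (HSGP) reduce this cost by keeping $m$ Laplacian eigenfunctions (Solin & Särkkä, 2020). Anonymous (2026), the starting point of this paper, analyzes sequential HSGP-BQ with a Matérn kernel of Sobolev order $\tau$. For $s\le\tau$, the full-kernel rate is retained with $m\asymp n$ features without noise, and with $m\asymp n^{d/(2s)}$ under noise. The first budget leaves the cost cubic. Proposition 3 of that paper shows that neither budget can be lowered for its algorithm, using a rough density whose oscillations the acquisition function cannot detect.

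This leaves open what a particular measure needs. Zhu & Li (2026, Section 6) prove related fixed-design lower bounds, again over a class of densities. They also point out why a fixed measure is different: for the uniform measure, a suitable design can give an accurate rule with a constant number of features. Smoothness and quasi-uniformity alone therefore cannot force $m$ to grow.

Sequential designs are also *nested*. For equal weights, nesting prevents an error $o(1/n)$ at all sample sizes (Sobol', 1998; Hickernell et al., 2012; Owen, 2016). Those arguments compare two sample averages. They do not cover BQ, which refits every weight after each evaluation. We show that nesting still has a cost, and we compute its exponent. Our contributions are the following.

- **Lower bounds for each fixed measure.** They apply to every sequence of points and every estimator based on the sufficient statistics of the feature model. No sign or stability condition is placed on the weights.
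- **Matching sequential designs.** We construct a quasi-uniform sequence on which the unmodified HSGP-BQ estimator attains the optimal exponent for that class. A second, graded sequence attains the optimal exponent over all designs.
- **The effect of seeing only feature means.** For quasi-uniform design rules with this limited access to $P$, we find the optimal exponent at every Hölder smoothness of the density. The budgets of Anonymous (2026) for $s\le\tau$ are the case of smoothness zero.

## 2 FINITE-FEATURE QUADRATURE ALONG A SEQUENCE

### 2.1 Feature-based estimators

Let $\Omega=[0,1]^d$ and fix $L>1$. The proofs are the same for any closed cube inside $D_L=(-L,L)^d$. The features are
$$\phi_{\boldsymbol j}(x)=L^{-d/2}\prod_{i=1}^d\sin\frac{\pi j_i(x_i+L)}{2L},\qquad \boldsymbol j\in\{1,\dots,b\}^d,$$
and their span is $V_b$. At step $n$ we use $m_n=b_n^d$ features, with $b_n$ nondecreasing.

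Let $\boldsymbol y_n$ contain the observations of $f$ at $X_n=(x_1,\dots,x_n)$. Write $\Phi_n=[\phi_{\boldsymbol j}(x_i)]$ and $\boldsymbol\mu_m=[\int\phi_{\boldsymbol j}\,dP]$. Fix a Matérn kernel of smoothness $\nu$ and put $\tau=\nu+d/2$. Its spectral weights form a diagonal matrix $W$ with $W_{\boldsymbol{jj}}\asymp|\boldsymbol j|^{-2\tau}$. The HSGP-BQ estimator, with the regularization of Anonymous (2026), is
$$\widehat I_n=\boldsymbol\mu_{m_n}^\top\big(\lambda_nW^{-1}+\Phi_n^\top\Phi_n\big)^{-1}\Phi_n^\top\boldsymbol y_n,\qquad \lambda_n\asymp n^{-2\nu/d}.\tag{1}$$

We call an estimator **feature-based** if it depends on the observations only through $\Phi_n^\top\boldsymbol y_n$ and $\|\boldsymbol y_n\|_2$. It may depend on $P$ and $X_n$ in any way. These two statistics determine the Gaussian likelihood of the feature model. The class therefore includes least squares, marginal-likelihood tuning, and posterior means under arbitrary hierarchical priors.

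### 2.2 Sequential designs

A **design** is one deterministic sequence $x_1,x_2,\dots$ in $\Omega$, with repetitions allowed. It may depend on $P$, $s$ and $(m_n)$, but not on the responses. It is **quasi-uniform** if the fill distance and the minimal separation of $X_n$ are both of order $n^{-1/d}$.

The $\gamma$-stabilization of Wenzel et al. (2021) requires each new point to be at least $\gamma$ fill distances from the previous points. It produces quasi-uniform designs (Anonymous, 2026, Lemma 1). Conversely, every quasi-uniform design obeys this constraint for some $\gamma>0$. Optimizing over quasi-uniform designs thus amounts to optimizing over $\gamma$ and the acquisition function.

## 3 ERROR ANALYSIS

Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, including $\varepsilon$ below. They do not depend on $n$, $f$ or the noise level. Rate statements concern all sufficiently large $n$. Two assumptions hold throughout.

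**Assumption 1** *The probability measure $P$ has a measurable density $p$ with $0<p_-\le p\le p_+<\infty$ on $\Omega$.*

**Assumption 2** *The integrand lies in $H^s(\Omega)$ with $s>d/2$. Observation errors are independent and centered, with variance at most $\sigma^2$.*

### 3.1 Optimal rates for a fixed measure

The risk is $\mathcal R_n=\sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E\,(I(f)-\widehat I_n)^2$. Define
$$r_\kappa(\alpha)=\min\Big\{\frac{2s}{d},\ 2+\alpha\,\frac{2s-\kappa}{d}\Big\},\qquad \kappa_{\rm qu}=2d-1,\qquad\kappa_{\rm all}=\max\{d,2d-3\}.\tag{2}$$

**Theorem 1 (Lower bound for every measure)** *Let $0<\alpha<1$, $m_n\lesssim n^\alpha$ and $\sigma=0$. If a design and a feature-based estimator satisfy $\mathcal R_n\lesssim n^{-r}$, then $r\le r_{\kappa_{\rm all}}(\alpha)$. If the design is quasi-uniform, then $r\le r_{\kappa_{\rm qu}}(\alpha)$.*

The proof is in Appendix B. It divides $\Omega$ into cubes slightly smaller than $1/b_n$ and records which cubes have received a point since a reference time. Smooth weights cannot account both for a new point in one cube and for the absence of new points next to it. Each such pair of cubes contributes an error. By isoperimetry, at some time there are at least of order $b_n^{d-1}$ such pairs.

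**Theorem 2 (Matching designs)** *Let $0<\alpha<1$, $m_n\asymp n^\alpha$ and $\varepsilon>0$.*

*(i) There is a quasi-uniform design on which the HSGP-BQ estimator (1) satisfies*
$$\mathcal R_n\lesssim n^{-2\min\{s,\tau\}/d}+n^{-2+\varepsilon}m_n^{(\kappa_{\rm qu}-2s)/d}+\sigma^2n^{-1}.\tag{3}$$

*(ii) There are a design and a linear feature-based estimator with*
$$\mathcal R_n\lesssim n^{-2s/d}+n^{-2+\varepsilon}m_n^{(\kappa_{\rm all}-2s)/d}+\sigma^2n^{-1}.\tag{4}$$

The proof is in Appendix C. Both designs pass through nested equal-weight rules of high order. Between two such rules, points are added along a thin moving front, so only that front produces extra error. The second design also concentrates points on thin walls along dyadic hyperplanes. Most of the front then lies in the walls, where individual weights are small.

Comparing the exponents in the two theorems gives the feature budgets.

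**Corollary 1 (Critical budgets)** *Let $s\le\tau$. Take $\kappa=\kappa_{\rm qu}$ for quasi-uniform designs and $\kappa=\kappa_{\rm all}$ for arbitrary designs. Put*
$$\alpha^*_\kappa=0\ \text{ if }s\le d,\qquad \alpha^*_\kappa=\frac{2s-2d}{2s-\kappa}\ \text{ if }s>d.\tag{5}$$
*If $\alpha^*_\kappa<\alpha<1$, then $m_n\asymp n^\alpha$ features suffice for $\mathcal R_n\lesssim n^{-2s/d}+\sigma^2/n$. If $\alpha<\alpha^*_\kappa$, then $O(n^\alpha)$ features cannot give the noiseless rate $n^{-2s/d}$. Under fixed nonzero noise, every $\alpha\in(0,1)$ suffices for the rate $1/n$.*

The sufficient budgets preserve the rate without logarithmic loss. Since $\alpha^*_\kappa<1$, the cost of evaluating (1) can always be made polynomially smaller than $n^3$.

### 3.2 From a known measure to its feature means

The designs of Theorem 2 use local moments of $P$. Call a design rule **blind** if $X_n$ depends on $P$ only through $\boldsymbol\mu_{m_n}$. The algorithm of Anonymous (2026) is blind, which is why its lower bound is compatible with Theorem 2. For $\beta\ge0$, let $\mathcal P_\beta$ be the set of densities with $p\ge1/2$ and $\|p\|_{C^\beta(\Omega)}\le2$.

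**Theorem 3 (Blind designs)** *Let $s\le\tau$, $0<\alpha<1$, $m_n\asymp n^\alpha$ and $\varepsilon>0$.*

*(i) There is one quasi-uniform design, independent of $P$, on which (1) satisfies (3) with the additional term $n^\varepsilon m_n^{-2(s+\beta)/d}$, uniformly over $\mathcal P_\beta$.*

*(ii) Let $\sigma=0$, and consider a blind rule that is quasi-uniform when $p\equiv1$. If a feature-based estimator has $\sup_{p\in\mathcal P_\beta}\mathcal R_n\lesssim n^{-r}$, then $r\le\min\{r_{\kappa_{\rm qu}}(\alpha),\,2\alpha(s+\beta)/d\}$.*

The proof is in Appendix D. The critical noiseless exponent becomes $\max\{\alpha^*_{\kappa_{\rm qu}},\,s/(s+\beta)\}$, which is below one as soon as $\beta>0$.

## 4 NUMERICAL VALUES OF THE BUDGETS

The table evaluates (5) for noiseless observations and $s\le\tau$. Each entry is a critical exponent of $n$. We report no experiments. The third row corresponds to the main synthetic example of Anonymous (2026).

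| $d$ | $s$ | Previous budget | Quasi-uniform designs | All designs | Cost $nm^2$, quasi-uniform |
|---|---|---|---|---|---|
| 1 | 2 | 1 | 2/3 | 2/3 | 7/3 |
| 2 | 2 | 1 | 0 | 0 | 1 |
| 2 | 2.75 | 1 | 3/5 | 3/7 | 11/5 |
| 5 | 6 | 1 | 2/3 | 2/5 | 7/3 |

## 5 DISCUSSION

With $m\asymp n$, all stabilized acquisition functions give the same rate. For smaller budgets, Theorems 1 and 2 identify the best rate that any of them can reach. They also show that quasi-uniformity itself costs a polynomial factor in features when $s>d\ge2$.

The lower bounds concern the feature model with a common noise variance. They do not apply to rules that discard recent points or weight them by arrival time, such as those of Hickernell et al. (2012). We determine exponents, and leave open the behavior at $\alpha=\alpha^*_\kappa$. The constants in our constructions may be large, and the stated costs exclude building the design. We do not know whether greedy variance reduction attains (3) for the uniform measure, or whether the Matérn estimator (1) attains (4).

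## A NOTATION AND STANDARD ESTIMATES

Write $\xi_n=\sum_{i\le n}\delta_{x_i}$. For a measure $\mu$, we write $\mu(u)=\int u\,d\mu$, and $u\mu$ is the measure with density $u$ relative to $\mu$. The norm dual to $H^s(\Omega)$ is $\|\cdot\|_{-s}$, and $D^k$ denotes any partial derivative of order $k$.

For dyadic $a\le1$, the *$a$-cubes* are the dyadic cubes of side $a$, with faces assigned so that they partition $\Omega$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Its rescaling to a cube $Q$ is $\chi_Q$.

**Polynomial inequalities.** Let $\mathcal T_b\supset V_b$ be the real trigonometric polynomials of period $4L$ and degree at most $b$ in each variable. For $v\in\mathcal T_b$ and a cube $U$ of fixed size, the Bernstein and Remez inequalities give
$$\|D^kv\|_\infty\lesssim b^k\|v\|_\infty,\qquad \|v\|_\infty\le e^{Cb}\sup_U|v|.\tag{6}$$
These follow by applying the univariate inequalities in each variable (Borwein & Erdélyi, 1995). For an algebraic polynomial $\pi$ of fixed degree and a measurable subset $U$ of a cube $Q$ with $|U|\ge c|Q|$, we have $\sup_Q|\pi|\lesssim\sup_U|\pi|$ (Brudnyi & Ganzburg, 1973).

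**Local approximation.** Let $s'>d/2$, and let $Q$ be a box of diameter $\rho$ and bounded aspect ratio. Let $\|u\|_{s',Q}$ be the $H^{s'}$ norm of $u$ after $Q$ is rescaled to the unit cube. It controls $\sup_Q|u|$. There is a polynomial $\pi_Q$ of degree less than $s'$ with
$$\|u-\pi_Q\|_{s',Q}\lesssim\rho^{s'-d/2}|u|_{H^{s'}(Q)}\tag{7}$$
(Dupont & Scott, 1980). The squared seminorms of disjoint boxes sum to at most the squared seminorm of their union.

**Spectral approximation.** For $v=\sum\theta_{\boldsymbol j}\phi_{\boldsymbol j}$, put $\|v\|_{\mathcal G}^2=\theta^\top W^{-1}\theta$. For $s'\ge0$ and $u$ supported in a fixed compact subset of $D_L$,
$$\|v\|^2_{H^{s'}(\Omega)}\lesssim\sum|\boldsymbol j|^{2s'}\theta_{\boldsymbol j}^2,\qquad \sum|\boldsymbol j|^{2s'}\langle u,\phi_{\boldsymbol j}\rangle_{L^2(D_L)}^2\lesssim\|u\|^2_{H^{s'}(\mathbb R^d)}.\tag{8}$$
Both follow from Parseval's identity for the odd periodic extension; see also Anonymous (2026, Lemmas 2, 5 and 6). Extending, cutting off and truncating an $f$ with $\|f\|_{H^s(\Omega)}\le1$ gives $g\in V_b$ with
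$$\|f-g\|_{L^2(\Omega)}\lesssim b^{-s},\qquad\|g\|_{H^s(\Omega)}\lesssim1,\qquad\|g\|_{\mathcal G}\lesssim b^{(\tau-s)_+}.\tag{9}$$

**Sampling inequalities.** Put $h=n^{-1/d}$ and $\|u\|_n^2=\xi_n(u^2)/n$. For a quasi-uniform design and $s'>d/2$,
$$\|u\|_n\lesssim\|u\|_{L^2(\Omega)}+h^{s'}\|u\|_{H^{s'}(\Omega)},\qquad\|u\|_{L^2(\Omega)}\lesssim\|u\|_n+h^{s'}\|u\|_{H^{s'}(\Omega)}.\tag{10}$$
The first follows from (7) on cubes of side about $h$. For the second, see Arcangéli & Torrens (2014).

## B PROOF OF THEOREM 1

### B.1 Reduction to local errors

Let $\boldsymbol f_t=(f(x_i))_{i\le t}$. If $\Phi_t^\top\boldsymbol f_t=0$, a feature-based estimator gives the same answer for $f$ and $-f$. Hence $|I(f)|\le\mathcal R_t^{1/2}\|f\|_{H^s}$ on this subspace. Extend this restriction of $I$ to a functional $E_t$ by the Hahn–Banach theorem. Then $I-E_t$ is a linear function of $\Phi_t^\top\boldsymbol f_t$. Thus there is $w_t\in V_{b_t}$ with
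$$E_t=P-w_t\xi_t,\qquad\|E_t\|_{-s}^2\le\mathcal R_t\lesssim t^{-r}.$$

For an $a$-cube $Q$, let $Q^*$ be the concentric open cube of side $5a$. Define
$$\|u\|_Q=\max_{k\le\lceil s\rceil}a^k\sup_{Q^*}|D^ku|,\qquad e_Q(E)=a^{-d}\sup\{|E(\varphi)|:\varphi\in C_c^\infty(Q^*),\ \|\varphi\|_Q\le1\}.$$
Choose admissible $\varphi_Q$ with $E(\varphi_Q)\ge a^de_Q/2$. Bounded overlap and interpolation give $\|\sum e_Q\varphi_Q\|_{H^s}^2\lesssim a^{d-2s}\sum e_Q^2$. Testing $E$ on this sum yields
$$\sum_Qe_Q(E)^2\lesssim a^{-2s-d}\|E\|_{-s}^2.\tag{11}$$
If $Q$ contains no point of $X_t$, testing on $\chi_Q$ gives $e_Q(E_t)\gtrsim1$. Therefore
$$\#\{a\text{-cubes with no point of }X_t\}\lesssim a^{-2s-d}\|E_t\|^2_{-s}.\tag{12}$$
Taking $2t\le a^{-d}\lesssim t$ proves $r\le2s/d$.

### B.2 Regularity of the weights

The function $w_t$ could be exponentially large in holes of the design or outside $\Omega$. We show that this affects only a small part of the interior.

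**Lemma 1** *Let $b\ge b_t$ be an integer and suppose $\|E_t\|_{-s}\le1$. For all $x_0\in[1/8,7/8]^d$ outside a set of measure $O(b^{2s}\|E_t\|^2_{-s})$,*
$$|D^kw_t|\le C_kb^{s+k}\quad\text{for all }k\ge0\tag{13}$$
*holds on a ball of radius $c/b$ about $x_0$. The constants do not depend on the design.*

*Proof.* We first construct a localizing factor. Let
$$J(x)=\prod_{i=1}^d\cos^2\frac{\pi(x_i-x_{0,i})}{4L},\qquad U=\{x:\|x-x_0\|_\infty\le1/16\}.$$
Outside the periodic copies of $U$, we have $J\le j_1<1$. On a smaller cube of fixed size about $x_0$, we have $J\ge j_2>j_1$. By (6), there is an integer $C_1$ such that, for every $v\in\mathcal T_{2b}$, the function $F=vJ^{C_1b}$ attains its maximum modulus at some $x_*\in U$. Bernstein's inequality gives $c_0\le1/16$ such that $|F|\ge\|F\|_\infty/2$ on $B(x_*,c_0/b)\subset\Omega$.

We next construct a factor that vanishes in the holes. Take dyadic $a\asymp1/b$ with $\sqrt d\,a\le c_0/(2b)$. By (12), the number $H$ of empty $a$-cubes is $O(b^{2s+d}\|E_t\|^2_{-s})$. Give $\mathcal T_b$ the mean-square inner product over a period. Its reproducing kernel has constant diagonal $\mathsf d=(2b+1)^d$.

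Let $k'$ be the reproducing kernel of the subspace that vanishes at the centers of the empty cubes. Its diagonal is at most $\mathsf d$ and has mean at least $\mathsf d-H$. Hence $k'(x_0,x_0)\ge\mathsf d/2$ outside a set of measure $O(H/b^d)$. For such $x_0$, the function $K=k'(x_0,\cdot)/k'(x_0,x_0)$ satisfies $K(x_0)=1$ and $\|K\|_\infty\le\sqrt2$.

Take $F=w_tKJ^{C_1b}$, which we may assume is nonzero. On $B(x_*,c_0/b)$, the function $w_t$ has constant sign and $|w_t|\gtrsim\|F\|_\infty$. The $a$-cube containing $x_*$ is not empty, because $F$ is nonzero at its center. So a design point lies within $c_0/(2b)$ of $x_*$. Test $E_t$ on a nonnegative bump supported in the ball and equal to one on its inner half. This gives $\|F\|_\infty\lesssim1+b^{s}\|E_t\|_{-s}\lesssim b^s$.

Finally, Bernstein's inequality gives $KJ^{C_1b}\ge1/2$ within distance $c/b$ of $x_0$. Differentiating $w_t=F/(KJ^{C_1b})$ there proves (13). $\square$

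### B.3 A window in which many cubes receive points

We may assume $r>2\alpha s/d$. Otherwise $r\le2+\alpha(2s-\kappa)/d$ already holds, since $\kappa<2d$. Fix any small $\varepsilon>0$ with
$$(1-\varepsilon)r>2s(\alpha/d+\varepsilon).\tag{14}$$
Let $\Omega_1=[1/4,3/4)^d$ and let $T$ be large. By (12), there is a dyadic $\delta\asymp T^{-r/(2s)}$ such that $X_T$ meets at least three quarters of the $\delta$-cubes in $\Omega_1$. The first $T_0=(2\delta)^{-d}/4\gtrsim T^\alpha$ points meet at most one quarter.

Cover $(T_0,T]$ by a bounded number of subintervals $(N,n]$ with $n\le N^{1+\varepsilon}$. In one of them, the *new points* $x_{N+1},\dots,x_n$ meet a fixed positive fraction of the $\delta$-cubes in $\Omega_1$. Fix this interval, and note that $N\to\infty$ with $T$.

Choose an integer $b\ge b_n$ with $b\asymp n^{\alpha/d}$, and a dyadic $a\asymp n^{-\alpha/d-\varepsilon}$. By (14) and $r\le2s/d$,
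$$ab\asymp n^{-\varepsilon},\qquad\delta/a\to0,\qquad na^d\to\infty.$$
From now on, $Q$ ranges over the $a$-cubes in $\Omega_1$ and $N\le t\le n$. Set
$$\eta_Q(t)=e_Q(E_t)+\mathbf 1\{\text{(13) fails somewhere on }Q^*\}.$$
An $a$-cube in $[1/8,7/8]^d$ on which (13) fails lies entirely in the exceptional set of Lemma 1. Together with (11) and (14), this gives
$$\sum_Q\eta_Q(t)^2\lesssim a^{-2s-d}n^{-(1-\varepsilon)r}=o(a^{-d}).\tag{15}$$

Write $w=w_N$. Suppose $\eta_Q(N),\eta_Q(t)<1$, and let $u$ be $w$ or $w_t-w$. By (13), the Taylor polynomial of $u$ of a large fixed degree $q$ has error $O(b^s(ab)^{q+1})=O(n^{-5})$ in $\|\cdot\|_Q$. Equivalence of norms on polynomials then gives
$$\|u\|_Q\lesssim\Big(\frac1{|U|}\int_Uu^2\Big)^{1/2}+n^{-5}\tag{16}$$
for every cube $U\subset Q^*$ whose side is at least a fixed multiple of $a$.

Put $\omega_Q=\sup_Q|w|$. Suppose $\eta_Q(N)\le\eta_0$, a small constant. For every $a$-cube $Q'$ equal or adjacent to $Q$, we then have
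$$\omega_{Q'}\,\xi_N(Q')\gtrsim a^d,\qquad\omega_{Q'}\gtrsim n^{-2},\qquad\omega_{Q'}\asymp\|w\|_Q.\tag{17}$$
The first bound follows by testing $E_N$ on $\chi_{Q'}$. It implies the second, and (16) gives the third.

Call $Q$ *active at time $t$* if it contains some $x_i$ with $N<i\le t$ and $|w(x_i)|\ge c_1\omega_Q$. We claim that, for a small constant $c_1\le1/4$, a fixed positive fraction of the cubes is active at time $n$.

By the choice of the window and (15), a fixed positive fraction of the cubes $Q$ has two properties: $\eta_Q(N)\le\eta_0$, and a fixed positive fraction of the $\delta$-cubes in $Q$ contains new points. Suppose such a $Q$ is inactive. By (17), $|w|\le(c_1+O(\delta/a))\omega_Q$ on those $\delta$-cubes. The Brudnyi–Ganzburg inequality, applied to the Taylor polynomial, gives $\omega_Q\le C(c_1+o(1))\omega_Q$. This is impossible for small $c_1$, which proves the claim.

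### B.4 The error at an interface

Let $\Gamma_t$ be the set of cubes in $\Omega_1$ that share a face with a cube in $\Omega_1$ of the opposite activity status at time $t$.

**Lemma 2** *Every $Q\in\Gamma_t$ satisfies $\eta_Q(N)+\eta_Q(t)\gtrsim(1+\xi_N(Q))^{-1}$.*

*Proof.* Let $\eta=\eta_Q(N)+\eta_Q(t)$. We may assume that $\eta$ is below a small constant, so (16) and (17) apply. Put $\omega=\omega_Q$, $u=w_t-w$ and $\mu=\xi_t-\xi_N\ge0$. The old points cancel in the identity
$$w_tE_N-wE_t=uP+ww_t\,\mu.$$
Consequently, for $\varphi\in C_c^\infty(Q^*)$,
$$|P(u\varphi)+\mu(ww_t\varphi)|\lesssim\eta\,a^d(\omega+\|u\|_Q)\|\varphi\|_Q.\tag{18}$$

Consider first the inactive cube of the pair. By (17), it contains a cube $U$ of side $\gtrsim a$ on which $|w|$ is at least half its supremum over the inactive cube. Inactivity gives $\mu(U)=0$. In (18), take $\varphi$ to be $u$ times a nonnegative bump supported in $U$ and equal to one on its middle half. Using (16) and $p\ge p_-$, we obtain
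$$\|u\|_Q^2\lesssim\eta(\omega+\|u\|_Q)\|u\|_Q+n^{-10}.$$
Since $\eta$ is small, $\|u\|_Q\lesssim\eta\omega+n^{-5}$.

The active cube contains a new point $x$ with $|w(x)|\gtrsim\omega$. By (17) and the bound on $u$, we have $ww_t\gtrsim\omega^2$ on a ball of radius $\gtrsim a$ about $x$. In (18), take a nonnegative bump in this ball with $\varphi(x)=1$. Positivity of $\mu$ gives
$$\omega^2\lesssim a^d(\eta\omega+n^{-5}).$$
The last term is negligible because $\omega^2\gtrsim n^{-4}$. Thus $\eta\gtrsim\omega a^{-d}\gtrsim1/\xi_N(Q)$ by (17). $\square$

### B.5 Counting interfaces

Lemma 2 and (15) show that, for every $t\in[N,n]$,
$$n^{-(1-\varepsilon)r}\gtrsim a^{2s+d}S_t,\qquad S_t=\sum_{Q\in\Gamma_t}(1+\xi_N(Q))^{-2}.\tag{19}$$
The number of active cubes increases by at most one per step, from zero to at least $ca^{-d}$. We bound $\max_tS_t$ in three ways.

*One cube.* Since $\sum_Q\xi_N(Q)\le n$, some eventually active cube has $\xi_N(Q)\lesssim na^d$. When it becomes active, its neighbors keep their status. It therefore belongs to $\Gamma_t$ either just before or just after that step. This gives $\max_tS_t\gtrsim n^{-2}a^{-2d}$.

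*A large interface.* At some time $t$, active and inactive cubes each make up a fixed positive fraction of the grid. Join every active cube to every inactive one by changing the coordinates in order. There are $\gtrsim a^{-2d}$ paths, and each grid edge lies on $O(a^{-d-1})$ of them. Hence $|\Gamma_t|\gtrsim a^{1-d}$. Jensen's inequality gives
$$S_t\ge\frac{|\Gamma_t|^3}{(|\Gamma_t|+n)^2}\gtrsim n^{-2}a^{3-3d}.$$

*Quasi-uniform designs.* Here $\xi_N(Q)\lesssim na^d$ for every $Q$. At the same time $t$, we get $S_t\gtrsim n^{-2}a^{1-3d}$.

Substituting in (19) gives $n^{-(1-\varepsilon)r}\gtrsim n^{-2}a^{2s-\kappa}$ with $\kappa=d$, $2d-3$ and $2d-1$, respectively. Letting $T\to\infty$ yields $(1-\varepsilon)r\le2+(\alpha/d+\varepsilon)(2s-\kappa)$. Now let $\varepsilon\to0$. $\square$

## C PROOF OF THEOREM 2

### C.1 The main lemma

Write $b=b_n$ and $h=n^{-1/d}$, and fix $0<\varepsilon<\min\{\alpha,1-\alpha\}/(2d)$. We treat two cases together. In the *flat* case, $\kappa=\kappa_{\rm qu}$. In the *walled* case, $\kappa=\kappa_{\rm all}$ and $s\ge d$. Put
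$$\Delta_n=n^{-1}b^{\kappa/2-s}\ \text{ if }s\ge d,\qquad\Delta_n=h^sb^{-1/2}\ \text{ if }s<d.$$

**Lemma 3** *There are a design, quasi-uniform in the flat case, and scales $a\asymp n^\varepsilon/b$ with the following property. If $|D^kz|\le C_ka^{-k}$ on $\mathbb R^d$ for all $k\ge0$, then some $w\in V_b$ satisfies $zP-w\xi_n=E'+E''$, where*
$$\|E'\|_{-s'}\lesssim h^{s'}\ \ (s'=s,\,s+1),\qquad\|E''\|_{-s}\lesssim n^{C\varepsilon}\Delta_n,\qquad\sup_\Omega|w|\lesssim\frac1n,\qquad\|w\|_{\mathcal G}\lesssim\frac{b^\tau}n.$$
*The constant $C$ in the exponent depends only on $s$ and $d$.*

We first deduce the theorem. Sections C.3–C.5 prove the lemma.

### C.2 Deduction of Theorem 2

Apply Lemma 3 with $z=1$ and with $\varepsilon$ much smaller than the one in the theorem. If $s<d$, use the flat design for both parts. In that case $n^{(C+1)\varepsilon}\Delta_n\lesssim h^s$ for small $\varepsilon$.

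The estimator $\sum_iw(x_i)y_i$ is linear in $\Phi_n^\top\boldsymbol y_n$. Its bias is at most $\|E'\|_{-s}+\|E''\|_{-s}$ and its variance is $O(\sigma^2/n)$. This proves (ii).

For (i), the estimator (1) equals $P(v)$, where $v\in V_b$ minimizes
$$\sum_i(y_i-v(x_i))^2+\lambda_n\|v\|^2_{\mathcal G},\qquad\lambda_n\asymp nh^{2\tau}.$$
Comparison with $v=0$, followed by (8) and (10), gives $|P(v)|\lesssim\|\boldsymbol y_n\|_2/\sqrt n$. The quadrature weights thus have squared Euclidean norm $O(1/n)$, and the variance is $O(\sigma^2/n)$.

To bound the bias, let $\|f\|_{H^s}\le1$ and let $\hat f$ be the fit to noiseless data. Take $g$ from (9) and put $u=\hat f-g$. Comparison with $g$, followed by (10), gives
$$\|u\|_{L^2(\Omega)}+h^\tau\big(\|\hat f\|_{\mathcal G}+\|u\|_{\mathcal G}\big)\lesssim b^{-s}+h^\tau b^{(\tau-s)_+}.\tag{20}$$
If $s>\tau$ and $b^{-s}\le h^\tau$, this already shows $|P(f-\hat f)|\lesssim h^\tau$. In all other cases, the right side of (20) is $O(b^{-s})$.

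In those cases, (8) gives $\|u\|_{H^k(\Omega)}\lesssim b^{k-s}(bh)^{-\tau}$ for $k\ge\tau$. Interpolating between this bound and the $L^2$ bound, with $k$ large and fixed, gives
$$\|u\|_{H^{s'}(\Omega)}\lesssim b^{s'-s}(bh)^{-\tau s'/k}\lesssim n^\varepsilon b^{s'-s},\qquad s'=s,\,s+1.$$
The normal equations say $\xi_n((f-\hat f)w)=\lambda_n\langle\hat f,w\rangle_{\mathcal G}$. Therefore
$$P(f-\hat f)=E'(f-g)-E'(u)+E''(f-\hat f)+\lambda_n\langle\hat f,w\rangle_{\mathcal G}.\tag{21}$$
Up to constants, the four terms are bounded by
$$h^s,\qquad h^{s+1}n^\varepsilon b\lesssim h^s,\qquad n^{(C+1)\varepsilon}\Delta_n,\qquad h^\tau b^{\tau-s}\lesssim h^{\min\{s,\tau\}}.$$
This proves (i). $\square$

### C.3 Nested equal-weight rules

We use equal-mass partitions and move points along polynomial gradients, as in Bondarenko et al. (2013). Dai & Feng (2017) extend that method to weighted measures, and Wu & Zhuang (2026) study nested designs on spheres. We need only a version of fixed degree.

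Suppose a density on the unit cube has $\sup/\inf\le\Lambda$. For every $K$, the cube splits into $K$ boxes of equal mass with all sides $\asymp K^{-1/d}$. To see this, cut a box assigned $K'\ge2$ pieces across its longest side, in the mass ratio $\lfloor K'/2\rfloor:\lceil K'/2\rceil$, and repeat. Each part keeps at least $1/(3\Lambda)$ of that side, so aspect ratios stay at most $3\Lambda$. The final volumes are $\asymp1/K$.

**Lemma 4** *Given $\Lambda$ and $q\ge1$, there are $K$ and $c>0$ with the following property. For every such probability density and every $z_1\in[0,1]^d$, some equal-weight rule $z_1,\dots,z_K$ integrates all polynomials of degree at most $q$ exactly. Its points are $c$-separated, and $z_2,\dots,z_K$ lie in the cube at distance at least $c$ from the boundary.*

*Proof.* Call the density $\varrho$. Let $u_1,\dots,u_K$ be the centers of the partition, except that $u_1=z_1$ replaces the center of the box containing $z_1$. Their mutual distances are $\gtrsim K^{-1/d}$. So are the boundary distances of $u_2,\dots,u_K$.

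Put $\varphi(x)=|x-z_1|^2\prod_ix_i(1-x_i)$. For polynomials $\pi,\pi'$ of degree at most $q$ without constant term, define
$$F(\pi)[\pi']=\frac1K\sum_i\pi'\big(u_i+\varphi(u_i)\nabla\pi(u_i)\big)-\int\pi'\varrho.$$
Then $F(0)=O(K^{-1/d})$. The derivative of $F$ at zero differs by $O(K^{-1/d})$ from the form $\int\varphi\,\nabla\pi\cdot\nabla\pi'\,\varrho$. This form is positive definite, uniformly in $z_1$ and $\varrho$. Second derivatives of $F$ are uniformly bounded on the unit ball.

For large $K$, the map $\pi\mapsto\pi-F'(0)^{-1}F(\pi)$ is therefore a contraction of a ball of radius $O(K^{-1/d})$. Its fixed point solves $F(\pi)=0$. The displacement $\varphi\nabla\pi$ vanishes at $z_1$ and on the boundary, and has Lipschitz constant at most $1/2$. The displaced points thus stay in the cube, and the distances above shrink by at most half. $\square$

**The point density.** For dyadic $a$, put $A_a=1$ in the flat case. In the walled case, put
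$$A_a(x)=1+\sum_{i:\ 1\le2^i\le1/a}2^{-\varepsilon i}\sum_{l=1}^d\big(\sin^2(\pi2^ix_l)+4^ia^2\big)^{-(1-\varepsilon)/2}.$$
In both cases,
$$1\le A_a\lesssim1/a,\qquad\int_\Omega A_a\lesssim1,\qquad A_a\le A_{a/2}\lesssim A_a,\qquad|D^kA_a|\lesssim a^{-k}A_a.\tag{22}$$
The integral bound holds because $|\sin|^{-(1-\varepsilon)}$ is integrable over a period. The derivative bound holds because $B=\sin^2(\pi2^ix_l)+4^ia^2$ satisfies $|D^kB|\lesssim a^{-k}B$. In the walled case, the $i$th term also gives
$$A_a(x)\gtrsim a^\varepsilon(2^ia)^{-1}\quad\text{if }2^ia\le1\text{ and }\operatorname{dist}(x_l,2^{-i}\mathbb Z)\le a\text{ for some }l.\tag{23}$$

**The levels.** Let $M$ be a large constant, chosen below. Let $a_j$ be the largest dyadic number not exceeding $M^{-j(\alpha/d-\varepsilon)}$. Define
$$G_j=M^jA_{a_j}\Big(1+\sum_{a_j\text{-cubes }Q}c_Q\chi_Q\Big),\qquad\rho_j=(M^jA_{a_j})^{-1/d},\qquad 0\le c_Q\le1.$$
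By (22), the density $G_jp$ has $\sup/\inf\le\Lambda$ on each $a_j$-cube, with $\Lambda$ independent of $M$ and $j$. Take $K$ from Lemma 4 with $q=\lceil s+1\rceil+\lceil(s+1)/(1-\alpha)\rceil$.

Since $M^ja_j^d\to\infty$, for large $j$ we can choose each $c_Q$ so that $\int_QG_j\,dP$ is a multiple of $K$. Split each $Q$ as above into boxes of $G_jP$-mass $K$, called *cells*. A cell containing $x$ has all sides $\asymp\rho_j(x)$, with constants independent of $M$.

Starting at a large $j_0$, we construct finite sets $Z_{j_0}\subset Z_{j_0+1}\subset\cdots$ with two properties.

1. Each cell of level $j$ contains $K$ points of $Z_j$. With unit weights, they integrate polynomials of degree at most $q$ exactly against $G_jP$ on that cell.
2. Each $x\in Z_j$ is at distance at least $c_2\rho_j(x)$ from the rest of $Z_j$, where $c_2$ is independent of $M$ and $j$.

At the first level, apply Lemma 4 in each cell, with $z_1$ its center. Given $Z_j$, a cell of level $j+1$ containing $x\in Z_j$ has diameter at most $CM^{-1/d}\rho_j(x)$. Choose $M$ so that this is less than $c_2\rho_j(x)$. Every new cell then contains at most one old point. Apply Lemma 4 with $z_1$ equal to that point, or to the center if there is none.

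It remains to check property 2. Pairs of old points keep it because $\rho_{j+1}\le\rho_j$. A new point $x$ is at distance $\gtrsim\rho_{j+1}(x)$ from the other points of its cell and from the cell boundary. This suffices for both members of any pair involving $x$. Indeed, $\rho_{j+1}\le a_{j+1}$, and $\rho_{j+1}$ changes by a bounded factor over distances up to $a_{j+1}$. The same argument covers the first level and determines $c_2$ independently of $M$.

From now on, constants may depend on $M$. We have $|Z_j|\asymp M^j$, $a_{j+1}\asymp a_j$ and $G_{j+1}\asymp G_j$. In the flat case, all sets between $Z_j$ and $Z_{j+1}$ have fill distance and separation $\asymp M^{-j/d}$.

**Accuracy of a level.** Let $\zeta_j$ be the counting measure of $Z_j$. Suppose $|D^kv|\lesssim a_j^{-k}/G_j$ on $\Omega$ for all $k$. We claim that
$$\|v\,(G_jP-\zeta_j)\|_{-s'}\lesssim M^{-js'/d},\qquad s'=s,\,s+1.\tag{24}$$
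On a cell $R$ of diameter $\rho$, both measures have mass $K$ and $1/G_j\asymp\rho^d$. Replace $f$ by the polynomial in (7), and $v$ by its Taylor polynomial of degree $q'=\lceil(s+1)/(1-\alpha)\rceil$. Their product is integrated exactly. The error on $R$ is thus at most a constant times
$$\rho^{s'+d/2}|f|_{H^{s'}(R)}+\rho^d(\rho/a_j)^{q'}\|f\|_{H^{s'}(\Omega)}.$$
Now $\rho\lesssim M^{-j/d}$, $\rho/a_j\lesssim M^{-j(1-\alpha)/d}$ and $\sum_R\rho^d\lesssim1$. Summing with the Cauchy–Schwarz inequality proves (24).

### C.4 Ordering the points between levels

We first describe a fractional insertion of the points and then round it. Fix $j$ and write $a=a_j$ and $Y=Z_{j+1}\setminus Z_j$. For $|Z_j|<n\le|Z_{j+1}|$, we have $n\asymp M^j$ and $a\asymp n^\varepsilon/b_n$.

**The moving front.** List the $a$-cubes $Q_1,Q_2,\dots$ in depth-first order of the dyadic tree. Then $U_i=Q_1\cup\dots\cup Q_{i-1}$ is a union of dyadic cubes, with fewer than $2^d$ of each size.

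Choose a nonnegative smooth partition of unity $(\varphi_i)$ on $\mathbb R^d$ with bounded overlap and $|D^k\varphi_i|\lesssim a^{-k}$. Require that, within $\Omega$, $\varphi_i$ vanishes outside the concentric double of $Q_i$. A tensor product of univariate partitions has these properties. Put $\vartheta_0=0$ and
$$\vartheta_t=\sum_{i'<i}\varphi_{i'}+\frac{l}{|Y|}\varphi_i\qquad\text{for }t=(i-1)|Y|+l,\quad1\le l\le|Y|.$$
These functions increase to one in $T=a^{-d}|Y|$ steps. Each step adds total mass at most one on $Y$.

For $t$ in stage $i$, the *front* $\mathcal F$ consists of the $a$-cubes that touch $Q_i$ or touch both $U_i$ and $\Omega\setminus U_i$. On every other cube, $\vartheta_{t-1}$ and $\vartheta_t$ are both zero or both one.

Each front cube touches the boundary of $Q_i$ or of one of the dyadic cubes composing $U_i$. A dyadic cube of side $2^{-k}$ accounts for $O((2^ka)^{1-d})$ front cubes. Write $A_Q=\inf_QA_a$. In the flat case, $|\mathcal F|\lesssim a^{1-d}\log(1/a)$. In the walled case, (23) bounds $\sum_{\mathcal F}A_Q^{-2}$ by a constant times $a^{-2\varepsilon}\sum_{1\le 2^k\le1/a}(2^ka)^{3-d}$. Since $\kappa_{\rm all}=d+(d-3)_+$, both cases give
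$$\sum_{Q\in\mathcal F}A_Q^{-2}\lesssim a^{d-\kappa-3\varepsilon}.\tag{25}$$

**Rounding.** The next lemma applies the argument of Beck & Fiala (1981) to dyadic time intervals.

**Lemma 5** *Let $Y$ be finite, and let $0=\vartheta_0\le\dots\le\vartheta_T=1$ be functions on $Y$. Let $\mathcal H$ be a finite family with $\sum_{g\in\mathcal H}|g(y)|\le B$ for every $y$. There are times $t(y)$ with $\vartheta_{t(y)}(y)>\vartheta_{t(y)-1}(y)$ such that*
$$\Big|\sum_y\big(\mathbf 1\{t(y)\le t\}-\vartheta_t(y)\big)g(y)\Big|\le2B(1+\log_2T)^2\quad\text{for all }t\text{ and }g\in\mathcal H.$$

*Proof.* Start with variables $u_{y,t}=\vartheta_t(y)-\vartheta_{t-1}(y)$, and freeze a variable whenever it equals zero or one. For each $g$ and each dyadic interval $J\subset\{1,\dots,T\}$, form the row $\sum_y\sum_{t\in J}g(y)u_{y,t}$. Each variable has total absolute coefficient at most $B'=B(1+\log_2T)$ over these rows.

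Suppose $F>0$ variables are unfrozen. At most $F/2$ of the constraints $\sum_tu_{y,t}=1$ involve them, because each such constraint involves at least two. Fewer than $F/2$ rows have total absolute coefficient above $2B'$ on the unfrozen variables. Some nonzero direction therefore preserves all these constraints and rows. Move along it until another variable freezes, and repeat.

Once a row is no longer preserved, it changes by at most $2B'$ in total. At the end, define $t(y)$ by $u_{y,t(y)}=1$. Every initial time segment is a disjoint union of at most $1+\log_2T$ dyadic intervals, which gives the bound. $\square$

Choose dyadic $\delta\asymp\min_\Omega\rho_{j+1}$, so that each $\delta$-cube contains $O(1)$ points of $Y$. Let $\mathcal H$ contain the constant one. For each dyadic cube $R$ with side in $[\delta,a]$, let it also contain $\mathbf 1_R$ times each monomial of degree less than $s$, in coordinates rescaled to $R$. Then $B\lesssim\log n$ and $\log T\lesssim\log n$.

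Order $Y$ by $t(y)$, breaking ties arbitrarily. Listing $Z_{j_0}$ and then doing this at every level defines the design.

### C.5 Construction of the weights

Let $X_n=Z_j\cup S$, where $S$ is a nonempty initial segment of $Y$. Let $t$ be the time assigned to its last point. Put $\vartheta=\vartheta_t$ and $\mathcal D=\sum_{y\in Y}(\mathbf 1_S(y)-\vartheta(y))\delta_y$, so that
$$\xi_n=(1-\vartheta)\zeta_j+\vartheta\zeta_{j+1}+\mathcal D.\tag{26}$$
A point is assigned only a time at which its fractional value increases. Hence $\mathcal D$ is supported on the front. Lemma 5 with $g=1$ shows that $O(\log^3n)$ points share any one time. Consequently,
$$|\mathcal D(\mathbf 1_R\pi)|\lesssim\log^3n\ \sup_R|\pi|$$
for all the cubes $R$ above and all polynomials $\pi$ of degree less than $s$.

Fix a front cube $Q$ and $u\in H^s(Q)$. Expand $u$ by telescoping the polynomials (7) along the dyadic tree, from $Q$ down to side $\delta$. The top polynomial contributes $O(\log^3n\,\|u\|_{s,Q})$ to $\mathcal D(\mathbf 1_Qu)$. By (7) and the Cauchy–Schwarz inequality, the $2^{kd}$ differences at depth $k$ contribute $O(2^{k(d-s)}\log^3n\,\|u\|_{s,Q})$. The final remainder obeys the bound for the last depth, because each $\delta$-cube has $O(1)$ points. Thus
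$$|\mathcal D(\mathbf 1_Qu)|\lesssim\Theta\,\|u\|_{s,Q},\qquad\Theta=(a/\delta)^{(d-s)_+}\log^4n.\tag{27}$$

Define the preliminary weight
$$\psi=\frac{z}{(1-\vartheta)G_j+\vartheta G_{j+1}}.$$
It satisfies $|D^k\psi|\lesssim a^{-k}/G_j$. By (26), $zP-\psi\xi_n=E'_0-\psi\mathcal D$, where
$$E'_0=(1-\vartheta)\psi\,(G_jP-\zeta_j)+\vartheta\psi\,(G_{j+1}P-\zeta_{j+1}).$$
Estimate (24) gives $\|E'_0\|_{-s'}\lesssim h^{s'}$.

We next cancel the low moments of $\psi\mathcal D$. On each front cube, choose $v_Q$ equal to $\chi_Q$ times a polynomial of degree less than $s$, such that
$$\xi_n(v_Q\pi)=\mathcal D(\mathbf 1_Q\psi\pi)\quad\text{whenever }\deg\pi<s.$$
The cells in $Q$ have diameter $o(a)$, and $\zeta_j(Q)\asymp\xi_n(Q)\asymp\zeta_{j+1}(Q)$. A Riemann-sum estimate therefore gives $\xi_n(\chi_Q\pi^2)\gtrsim\xi_n(Q)\sup_Q\pi^2$, so the system is uniformly invertible after division by $\xi_n(Q)$.

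By (27) and the trivial bound $|\mathcal D|(Q)\lesssim\xi_n(Q)$, its right side is at most a constant times $(nA_Q)^{-1}\min\{\Theta,\xi_n(Q)\}\sup_Q|\pi|$. Hence
$$|D^kv_Q|\lesssim a^{-k}/n,\qquad\xi_n(|v_Q|)\lesssim\Theta/(nA_Q).$$

Put $\tilde w=\psi-\sum_{\mathcal F}v_Q$. Then $zP-\tilde w\xi_n=E'_0+E''$, with $E''=\sum_{\mathcal F}(v_Q\xi_n-\mathbf 1_Q\psi\mathcal D)$. Each summand annihilates polynomials of degree less than $s$. On a function $f$, it is $O(\Theta(nA_Q)^{-1}\|f\|_{s,Q})$. Applying (7), the Cauchy–Schwarz inequality and (25) gives
$$\|E''\|_{-s}\lesssim\frac{\Theta\,a^{s-d/2}}n\Big(\sum_{\mathcal F}A_Q^{-2}\Big)^{1/2}\lesssim\frac\Theta n\,a^{s-\kappa/2-3\varepsilon/2}.$$
For $s\ge d$, this is $O(n^{C\varepsilon}\Delta_n)$. For $s<d$, we are in the flat case, where $\delta\asymp h$. The bound becomes $h^sa^{1/2-3\varepsilon/2}\log^4n$, which is again $O(n^{C\varepsilon}\Delta_n)$.

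Finally, $|D^k\tilde w|\lesssim a^{-k}/n$ on $\mathbb R^d$ for every $k$. Multiply $\tilde w$ by a fixed smooth cutoff that equals one on $\Omega$ and is compactly supported in $D_L$. Let $w$ be the $L^2(D_L)$ projection of this product onto $V_b$. By (8) and the embedding of $H^d(\Omega)$ in $L^\infty(\Omega)$,
$$\|w\|_{\mathcal G}\lesssim a^{-\tau}/n\lesssim b^\tau/n,\qquad\sup_\Omega|w-\tilde w|\lesssim b^d(ab)^{-k}/n\quad(k\ge d).$$
Since $ab\asymp n^\varepsilon$, the last error decays faster than every power of $n$. Setting $E'=E'_0+(\tilde w-w)\xi_n$ proves Lemma 3. $\square$

## D PROOF OF THEOREM 3

**Upper bound.** Use the flat design of Lemma 3 for the uniform measure $P_0$. Extend $p\in\mathcal P_\beta$ to $\mathbb R^d$ with bounded $C^\beta$ norm. Mollify it at scale $a$, using a smooth compactly supported kernel with enough vanishing moments. The result $z$ satisfies $|D^kz|\lesssim a^{-k}$ and $\sup_\Omega|p-z|\lesssim a^\beta$, uniformly in $p$.

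Lemma 3 gives $P-w\xi_n=E'+E''+(p-z)P_0$. The argument of Section C.2 now has one additional term in (21). By (9) and (20), that term is at most a constant times
$$a^\beta\|f-\hat f\|_{L^2(\Omega)}\lesssim n^{\beta\varepsilon}b^{-s-\beta}.$$
Decreasing $\varepsilon$ proves (i).

**Lower bound.** Theorem 1 at $p\equiv1$ gives $r\le r_{\kappa_{\rm qu}}(\alpha)$. For the other term, we rescale the perturbation of Anonymous (2026, Lemma 7).

Let $X_n$ be the design for $p\equiv1$. Choose dyadic $a\asymp m_n^{-1/d}$ with $a^{-d}\ge2(2m_n+1)$. Consider $g=\sum_Qc_Q\chi_Q$ with $|c_Q|\le1$, subject to the $2m_n+1$ constraints
$$\int_\Omega g=0,\qquad\int_\Omega g\phi_{\boldsymbol j}=0,\qquad\xi_n(g\phi_{\boldsymbol j})=0.$$
At an extreme point of this polytope, at least half the coefficients equal $\pm1$. Thus $\|g\|_{L^2}\gtrsim1$, $\|g\|_{H^s}\lesssim a^{-s}$ and $\|g\|_{C^\beta}\lesssim a^{-\beta}$.

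For a small constant $c$, the density $p=1+ca^\beta g$ lies in $\mathcal P_\beta$. It has the same feature means as the uniform density, so it produces the same $X_n$. The integrands $\pm ca^sg$ lie in the unit ball of $H^s$ and give the same estimate. Their integrals against $p$ differ by $\gtrsim a^{s+\beta}$. Therefore $\sup_p\mathcal R_n\gtrsim m_n^{-2(s+\beta)/d}$, which proves (ii). $\square$
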